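# Bayesian Consistency for Recurrent Markov Chains under Integrated Hellinger Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior consistency for the transition density of a Harris recurrent Markov chain, positive or null, under Kullback-Leibler support. We show that summability of a power of the prior masses over covers in the *integrated* Hellinger distance gives consistency in that distance, subject to one condition on the model. On some set of states of positive invariant measure, the true one-step density must stay away from all mixtures of model densities that are nearly singular to it. This holds, for instance, if the model densities are uniformly bounded on one set of transitions of positive measure. No mixing rate, minorization or separability in the supremum Hellinger distance is needed. For models defined by restricting every conditional density to a fixed family, the condition is also necessary. When it fails, some prior with an atom at the truth and totally bounded support is inconsistent.

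*AMS 2000 subject classifications:* Primary 62G20; secondary 62M05.

*Keywords:* Posterior consistency; transition density; Harris recurrence; Hellinger distance; martingale sequence.

## 1 Introduction

Let $\{X_n\}_{n\ge0}$ be a time homogeneous Markov chain on a countably generated space $(\mathcal X,\mathcal G)$, with transition density $f_0(y|x)$ relative to a $\sigma$-finite measure $\nu$. Write $P$ for its kernel and $\mathbb P_0$ for its law. The distribution of $X_0$ is known and may be degenerate. Our only assumption on the dynamics is recurrence:

**(R)** There is a nonzero $\sigma$-finite invariant measure $\nu_0$, and every set of positive $\nu_0$-measure is visited infinitely often, $\mathbb P_0$-a.s.

This covers all Harris recurrent chains, including null recurrent ones. It also covers every chain that is ergodic in the sense that the law of large numbers holds under $\mathbb P_0$ with a limiting probability measure $\nu_0$.

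Let $\Pi$ be a prior on a class $\mathcal F$ of transition densities, with $f(y|x)$ jointly measurable in $(f,x,y)$. The members of $\mathcal F$ need not be recurrent. The posterior is

$$\Pi^n(A)=\frac{L_{nA}}{I_n},\qquad L_{nA}=\int_A R_n(f)\,d\Pi(f),\qquad I_n=L_{n\mathcal F},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i|X_{i-1})}{f_0(X_i|X_{i-1})}.$$

For densities $p,r$, let $\rho(p,r)=\int\sqrt{pr}$ be the affinity and $H^2=1-\rho$ the squared Hellinger distance.

For i.i.d. data, Hellinger consistency follows from the Kullback-Leibler property of Schwartz [1965] together with a bound on the complexity of the prior. The bound can be expressed through sieves [Barron et al., 1999, Ghosal et al., 1999]. It can also be expressed, as in Walker [2004], by asking that $\sum_j\Pi(A_j)^{1/2}<\infty$ for covers by small Hellinger balls. Other exponents below one serve as well [Xing and Ranneby, 2008]. In either form, one distance appears in both the hypothesis and the conclusion.

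The martingale results for Markov chains lose this feature. Ghosal and Tang [2006] take covers in

$$H_s(f,g)=\sup_x H\big(f(\cdot|x),g(\cdot|x)\big)$$

and obtain consistency for the corresponding infimum over $x$. Antoniano-Villalobos and Walker [2015] improve the conclusion by looking two steps ahead. Let $d_x(f,g)$ be the Hellinger distance between the laws of $(X_1,X_2)$ given $X_0=x$, and let $d=\inf_xd_x$. Their Theorem 3.1 concerns an ergodic chain and a prior with the Kullback-Leibler property. It states that the posterior mass of $\{d(f,f_0)>\epsilon\}$ vanishes if this set has a cover by $H_s$-balls of radius $\delta<\epsilon/\sqrt2$ with $\sum_j\Pi(A_j)^{1/2}<\infty$. The cover is a heavy requirement, since many priors are not carried by any $H_s$-separable set. Moreover, $d$ can vanish between different chains unless something like a minorization condition is added.

A second line of work uses an integrated Hellinger distance and restricts the model instead. Building on the tests of Birgé [1983], Ghosal and van der Vaart [2007, Theorem 5] obtain rates for stationary mixing chains. They assume that, for a finite measure $\bar\nu$ and integers $k,l$, the kernels $P_f$ of the model satisfy

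$$P_f^{\,l}(x,\cdot)\ \lesssim\ \bar\nu\ \lesssim\ \frac1k\sum_{i=1}^kP_f^{\,i}(x,\cdot)\qquad\text{uniformly in }f\text{ and }x.\tag{1}$$

Xing [2008, Theorem 6] removes stationarity and mixing, under two-sided bounds on the one-step densities. Tang and Ghosal [2007] and Chae and Walker [2019] treat particular mixture models. Shalizi [2009] allows general dependence, but assumes uniform convergence of the log-likelihood on a sieve.

Our contribution is to identify what is needed for Walker's theorem to hold with the integrated Hellinger distance in both hypothesis and conclusion. The answer is a condition, which we call firmness, on an arbitrarily small set of states of positive measure. Under (R) and the Kullback-Leibler property, Theorem 3.1 gives exponential consistency from summability over firm sets of small integrated diameter. Sets of small $H_s$-diameter are firm. So is any model whose densities are uniformly bounded on one set of transitions of positive measure. In a multi-step version of the theorem, either half of (1) is enough. Theorem 3.2 shows that firmness is necessary as well as sufficient for models in which each $f(\cdot|x)$ ranges freely over a fixed family. We do not obtain contraction rates.

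The proof develops the two-step device of Antoniano-Villalobos and Walker. At a firm state, one step leaves a fixed fraction of the mass spread out in a way that the alternative cannot choose. From there, a long block of further steps detects any discrepancy of positive measure.

Section 2 introduces the distance and the condition. Section 3 proves the two theorems. Section 4 applies them to autoregressions, to mixtures and to the unrestricted model, and Section 5 discusses their limits.

## 2 The integrated distance and firm sets

Fix a probability measure $Q$ equivalent to $\nu_0$, with $Q=\nu_0$ in the ergodic case, and define

$$h^2(f,g)=\int H^2\big(f(\cdot|x),g(\cdot|x)\big)\,dQ(x).$$

The integrand is bounded, so all choices of $Q$ give uniformly equivalent distances. Invariance implies $\nu_0\ll\nu$. Hence a set that is small for the distance built from a probability measure equivalent to $\nu$ is also small for $h$, and covers can be constructed without knowing $f_0$.

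Consistency in $h$ implies consistency in $d$. To see this, put $u(x)=H^2(f(\cdot|x),f_0(\cdot|x))$. By the Cauchy-Schwarz inequality,

$$d_x^2(f,f_0)=u(x)+\int u(y)\sqrt{f(y|x)f_0(y|x)}\,d\nu(y)\le u(x)+\sqrt{Pu(x)}.$$

Thus $d^2(f,f_0)\le h^2(f,f_0)+(\int Pu\,dQ)^{1/2}$, which tends to zero with $h(f,f_0)$ because $QP\ll Q$. The reverse implication fails. If $f_0(\cdot|x)=N(x/2,1)$ and $f$ differs from $f_0$ only for $x\in[0,1]$, then $d_x(f,f_0)\to0$ as $x\to\infty$, so $d(f,f_0)=0$.

The natural form of Walker's condition is the following.

**(S)** For every $\delta>0$ there are $\alpha\in(0,1)$ and measurable sets $A_1,A_2,\dots$ of $h$-diameter at most $\delta$, covering $\mathcal F$ up to a $\Pi$-null set, with $\sum_j\Pi(A_j)^\alpha<\infty$.

Condition (S) and the Kullback-Leibler property do not suffice for consistency, even when the data are i.i.d.

**Example 2.1.** Let $f_0\equiv1$ on $[0,1]$, with $X_0$ uniform. Put $S_0=[0,1]$, and let $S_1,S_2,\dots$ be independent, uniformly chosen dyadic intervals with $|S_t|=2^{-m-t}$. Let $f(\cdot|x)$ be uniform on $S_{t+1}$, where $t$ is the last index with $x\in S_t$. Take $t=0$ if there is no last index.

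For large $m$, every such $f$ is almost at distance one from $f_0$, in both $h$ and $d$. These densities form an $h$-totally bounded set, because late intervals affect $f$ only on a small set of states.

Now draw $Y_t$ uniformly from $S_t$. Averaged over the intervals, the $Y_t$ are i.i.d. uniform. They also move as the $f$-chain does, unless $Y_i\in S_t$ for some $i<t$. That event has probability at most $\sum_tt2^{-m-t}=2^{1-m}$. So the mixture of the $f$-chains is within $2^{1-m}$ of $\mathbb P_0$ in total variation on the whole path space, and no amount of data reliably rules it out.

As in the counterexample of Barron et al. [1999], the true density is here an average of densities that are nearly singular to it. The new feature is that these densities steer the chain into a set of states too small for $h$ to see. We therefore measure how far such averaging is possible.

For a density $r$ and a nonempty family $\mathcal P$ of densities, define the *Jensen gap*

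$$J(r,\mathcal P)=\sup_\mu\Big\{\rho(\bar p_\mu,r)-\int\rho(p,r)\,d\mu(p)\Big\}\in[0,1],\qquad \bar p_\mu=\int p\,d\mu(p).$$

The supremum is over finitely supported probability measures on $\mathcal P$. By the law of large numbers in the separable space $L^1(\nu)$, allowing general mixing measures does not change it. The gap equals one exactly when $r$ is a limit of mixtures whose components are, on average, asymptotically singular to $r$.

**Definition 2.1.** A set $A\subset\mathcal F$ is *$\beta$-firm* if there is $D\in\mathcal G$ with $Q(D)\ge\beta$ such that

$$J\big(f_0(\cdot|x),\{f(\cdot|x):f\in A\}\big)\le1-\beta\qquad\text{for all }x\in D.$$

It is *firm* if it is $\beta$-firm for some $\beta>0$.

Subsets of a $\beta$-firm set are $\beta$-firm. We write $V$ for the total variation distance and use the standard inequalities

$$\tfrac12\rho^2\le1-V=\int\min(p,r)\,d\nu\le\rho,\qquad V^2\le1-\rho^2\le2H^2.\tag{2}$$

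**Lemma 2.1.**

*(a) If $\rho(p,r)\ge\beta$ for all $p\in\mathcal P$, then $J(r,\mathcal P)\le1-\beta$.*

*(b) If $V(p,p')\le v$ for all $p,p'\in\mathcal P$, then $J(r,\mathcal P)\le\sqrt v$.*

*(c) Let $B$ be a set with $\int_Br\,d\nu\ge c>0$. If $r\ge\kappa>0$ and $p\le M$ a.e. on $B$, for every $p\in\mathcal P$, then*

$$J(r,\mathcal P)\le1-\min\Big\{\frac{c^2}8,\ \frac c2\sqrt{\frac\kappa M}\Big\}.$$

*Proof.* Part (a) is immediate. For (b), convexity gives $V(\bar p_\mu,p)\le v$ for each $p\in\mathcal P$, and hence

$$\rho(\bar p_\mu,r)-\rho(p,r)\le\int\big(\sqrt{\bar p_\mu}-\sqrt p\big)^+\sqrt r\,d\nu\le\Big(\int(\bar p_\mu-p)^+d\nu\Big)^{1/2}\le\sqrt v.$$

For (c), if $\int_B\bar p_\mu<c/2$, then $H^2(\bar p_\mu,r)\ge c^2/8$ by (2). Otherwise, integrating $\rho(p,r)\ge\sqrt{\kappa/M}\int_Bp$ gives $\int\rho(p,r)\,d\mu\ge(c/2)\sqrt{\kappa/M}$. $\square$

**Corollary 2.1.** *Let $\nu_0(D)>0$ and $\varkappa<1$. Let $M<\infty$, and let $\Gamma\subset\mathcal X^2$ satisfy $\iint_\Gamma f_0(y|x)\,d\nu(y)d\nu_0(x)>0$. Each of the following conditions makes $A$ $\beta$-firm, for a $\beta>0$ that does not otherwise depend on $A$:*

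*(a) $H(f(\cdot|x),f_0(\cdot|x))\le\varkappa$ for all $f\in A$ and $x\in D$;*

*(b) $H(f(\cdot|x),g(\cdot|x))\le\varkappa$ for all $f,g\in A$ and $x\in D$;*

*(c) $f(y|x)\le M$ for all $f\in A$ and $(x,y)\in\Gamma$.*

*Proof.* Parts (a) and (b) follow from the lemma and (2). For (c), choose $\kappa$ and $c$ so small that $B_x=\{y:(x,y)\in\Gamma,\ f_0(y|x)\ge\kappa\}$ has $P(x,B_x)\ge c$ on a set of states of positive measure. Then apply part (c) of the lemma. $\square$

Condition (b) shows how little of the supremum distance remains. The sets need only have diameter bounded away from the maximum, and only at the states in $D$.

## 3 Posterior Consistency

Condition (R) is in force throughout this section.

### 3.1 Preliminaries and notation

Let $\mathbb P_{f,x}$ and $\mathbb P_{f,\lambda}$ be the laws of the $f$-chain started at $x$ and from a distribution $\lambda$. The subscript $0$ stands for $f_0$. Write $p_f^k=\prod_{i=1}^kf(x_i|x_{i-1})$ and $\mathcal G_n=\sigma(X_0,\dots,X_n)$.

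Put $q=dQ/d\nu$ and

$$\mathcal X_0=\{x:q(x)>0,\ P(x,\{q=0\})=0\}.$$

Invariance gives $Q(\mathcal X_0)=1$. For $x\in\mathcal X_0$ we have $P(x,\cdot)\ll Q$. So $\mathcal X_0$ is absorbing, and by (R) the chain enters it.

Given $B$ with $Q(B)>0$, let $e(x)=\mathbb P_{0,x}(X_n\in B\text{ infinitely often})$. By (R) and the Markov property, the chain a.s. never visits $\{e<1\}$. By (R) again, this set is $Q$-null, so $e=Pe=1$ on $\mathcal X_0$. The chain is therefore Harris recurrent on $\mathcal X_0$, and so is the chain of consecutive pairs.

We measure time by

$$N_n=\sum_{i=0}^{n-1}\frac{dQ}{d\nu_0}(X_i),$$

using a finite, positive version of the derivative. Then $N_n\to\infty$ a.s., and $N_n=n$ in the ergodic case. The ratio limit theorem for Harris chains [Meyn and Tweedie, 2009, Theorem 17.3.2] gives

$$\frac1{N_n}\sum_{i=1}^n\phi(X_{i-1},X_i)\to\iint\phi(x,y)f_0(y|x)\,d\nu(y)\,d\nu_0(x)\quad\text{a.s.}\tag{3}$$

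This holds whenever $\phi\ge0$ has a finite integral and is a.s. finite along the path.

To pass from the initial distribution $Q$ to individual states, define $T_\Lambda(x)=\int(f_0(y|x)-\Lambda q(y))^+d\nu(y)$. Then $T_\Lambda\downarrow0$ on $\mathcal X_0$ as $\Lambda\to\infty$, and

$$Pu(x)\le\Lambda\int u\,dQ+T_\Lambda(x)\qquad\text{whenever }0\le u\le1.\tag{4}$$

The first lemma shows that recurrence is automatically uniform. It takes the place of a mixing assumption.

**Lemma 3.1.** *For every $b\in(0,1]$,*

$$\Delta_k(b):=\sup\Big\{\mathbb E_{0,Q}\prod_{i=0}^{k-1}v(X_i):\ 0\le v\le1,\ \int v\,dQ\le1-b\Big\}\to0\quad\text{as }k\to\infty.$$

*Proof.* The sequence is nonincreasing. If its limit exceeds some $c>0$, choose admissible functions $v_m$ with $\mathbb E_{0,Q}\prod_{i<m}v_m(X_i)>c$. Along a subsequence, $v_m$ converges weakly in $L^2(Q)$ to an admissible $v$.

Fix $k$. The products $v_m^{\otimes k}$ converge to $v^{\otimes k}$ when integrated over rectangles. Since they are uniformly bounded, they converge against every element of $L^1(Q^k)$. Under $\mathbb P_{0,Q}$, the law of $(X_0,\dots,X_{k-1})$ has a density relative to $Q^k$. Hence $\mathbb E_{0,Q}\prod_{i<k}v(X_i)\ge c$ for every $k$.

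But $\{v\le1-b/2\}$ has positive measure and is visited infinitely often, so these products tend to zero a.s. This is a contradiction. $\square$

### 3.2 The numerator

We first construct a test against an $h$-ball, for a chain started from $Q$.

**Lemma 3.2.** *For all $\epsilon,\eta\in(0,1)$ there are $k\ge1$ and $\delta>0$ with the following property. For every $g$ with $h(g,f_0)\ge\epsilon$, there is an event $W$ determined by $X_0,\dots,X_k$ such that*

$$\sup_y\mathbb P_{0,y}(W)\le\eta,\qquad\sup_{f:\,h(f,g)\le\delta}\mathbb P_{f,Q}(W^c)\le\eta.$$

*Proof.* Put $M=1/\eta$. Let $\sigma$ be the first $t\ge1$ with $p_g^t\ge Mp_0^t$, and let $W=\{\sigma\le k\}$. Summing over the values of $\sigma$ gives $\mathbb P_{0,y}(W)\le M^{-1}\mathbb P_{g,y}(W)\le\eta$.

Let $u(x)=H^2(g(\cdot|x),f_0(\cdot|x))$. Since $1-u\le e^{-u}$, the variable $R_k(g)^{1/2}\exp\{\sum_{i<k}u(X_i)\}$ has expectation at most one under $\mathbb P_{0,Q}$. Also $\int e^{-u}dQ\le1-\epsilon^2/2$. The Cauchy-Schwarz inequality therefore gives

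$$\mathbb E_{0,Q}R_k(g)^{1/4}\le\Big(\mathbb E_{0,Q}\prod_{i<k}e^{-u(X_i)}\Big)^{1/2}\le\Delta_k(\epsilon^2/2)^{1/2}.$$

On $W^c$ we have $p_g^k<Mp_0^k$, so

$$\mathbb P_{g,Q}(W^c)=\mathbb E_{0,Q}\big[R_k(g)1_{W^c}\big]\le M^{3/4}\Delta_k(\epsilon^2/2)^{1/2}.$$

By Lemma 3.1 we can fix $k$, independently of $g$, so that this is at most $\eta/2$.

Now let $v(y)=V(f(\cdot|y),g(\cdot|y))$. Compare the law that uses $g$ for $t$ steps and $f$ afterwards with the law that uses $g$ for $t+1$ steps and $f$ afterwards. They differ only in the step taken from $X_t$, and $W^c\subset\{\sigma>t\}$ for $t<k$. So their probabilities of $W^c$ differ by at most $\mathbb E_{g,Q}[1\{\sigma>t\}v(X_t)]$. On $\{\sigma>t\}$ we have $p_g^t\le Mp_0^t$. Summing over $t$,

$$\mathbb P_{f,Q}(W^c)\le\mathbb P_{g,Q}(W^c)+M\sum_{t=0}^{k-1}\mathbb E_{0,Q}\,v(X_t).$$

The finite measure $\sum_{t<k}QP^t$ is absolutely continuous relative to $Q$. Moreover $0\le v\le1$ and $\int v\,dQ\le\sqrt2\,h(f,g)$. The last term is therefore at most $\eta/2$ once $\delta$ is small, uniformly in $f$ and $g$. $\square$

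Stopping at $\sigma$ is what removes the need for assumptions on $g$. Before that time the $g$-chain is dominated by the true chain, and at that time it is detected.

Say that a measurable set $A$ is *$(k,\gamma)$-separated at $x$* if, for paths started at $x_0=x$,

$$H^2\Big(\int p_f^k\,d\mu(f),\ p_0^k\Big)\ge\gamma\qquad\text{for every probability measure }\mu\text{ on }A.$$

This is a state-dependent form of the strong separation used by Choi and Ramamoorthi [2008]. The next lemma is the only place where firmness is used.

**Lemma 3.3.** *For all $\epsilon,\beta\in(0,1)$ there are $k\ge1$ and $\delta>0$ with the following property. Let $A$ be measurable and $\beta$-firm, of $h$-diameter at most $\delta$, and containing some $g$ with $h(g,f_0)\ge\epsilon$. Then $A$ is $(k+1,\beta^4/512)$-separated at every point of a set of $Q$-measure at least $\beta/2$.*

*Proof.* Put $b=\beta^2/8$. Choose $\Lambda\ge1$ so that $G=\{T_\Lambda\le b/8\}$ has $Q(G)\ge1-\beta/2$. Take $k$, $\delta$ and $W$ from Lemma 3.2, with $\eta=b/(8\Lambda)$. If $D$ is the set in Definition 2.1, then $Q(D\cap G)\ge\beta/2$.

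Fix $x\in D\cap G$ and a probability measure $\mu$ on $A$. Firmness says that

$$H^2\Big(\int f(\cdot|x)\,d\mu(f),\,f_0(\cdot|x)\Big)+\int\rho\big(f(\cdot|x),f_0(\cdot|x)\big)\,d\mu(f)\ge\beta.$$

If the first term is at least $\beta/2$, we are done, because taking marginals does not increase the Hellinger distance. Otherwise the second term is at least $\beta/2$. Then (2) and Jensen's inequality give

$$\iint\min\{f(y|x),f_0(y|x)\}\,d\nu(y)\,d\mu(f)\ge b.\tag{5}$$

Let $W'$ be the event $W$ applied to $X_1,\dots,X_{k+1}$. For $f\in A$, using (4),

$$\begin{aligned}\mathbb P_{f,x}(W')&=\int f(y|x)\,\mathbb P_{f,y}(W)\,d\nu(y)\\&\ge\int\min\{f(y|x),f_0(y|x)\}\,d\nu(y)-\int f_0(y|x)\,\mathbb P_{f,y}(W^c)\,d\nu(y)\\&\ge\int\min\{f(y|x),f_0(y|x)\}\,d\nu(y)-\Lambda\eta-b/8.\end{aligned}$$

By (5), the $\mu$-mixture gives $W'$ probability at least $3b/4$, whereas $\mathbb P_{0,x}(W')\le b/8$. The total variation distance between the two laws thus exceeds $b/2$. By (2), their squared Hellinger distance is at least $b^2/8=\beta^4/512$. $\square$

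We now run Walker's martingale argument along return times. The sets of states at which separation holds may vary with the element of the cover.

**Lemma 3.4.** *Let $k\ge1$ and $\gamma,b,\alpha\in(0,1)$. Suppose that each $A_j$ is $(k,\gamma)$-separated at every point of a set $D_j$ with $Q(D_j)\ge b$, and that $\sum_j\Pi(A_j)^\alpha<\infty$. Then there are $\alpha'\in[\alpha,1)$ and $c>0$ such that, a.s.,*

$$\sum_jL_{nA_j}^{\alpha'}\le e^{-cN_n}\qquad\text{for all large }n.$$

*Proof.* Take $\alpha'=\max(\alpha,1/2)$. Choose $\Lambda$ and a set $C\subset\{T_\Lambda\le1/4\}$ with $0<\nu_0(C)<\infty$. Then choose $l$ with $\Lambda\Delta_l(b)\le1/4$. Lemma 3.1 with $v=1_{D_j^c}$, together with (4), shows that

$$\mathbb P_{0,x}(X_t\in D_j\text{ for some }1\le t\le l)\ge1/2\qquad\text{for all }x\in C\text{ and all }j.\tag{6}$$

*One block.* Fix $x\in C$ and a probability measure $\mu$ on $A_j$. Under $\mathbb P_{0,x}$, the process $Z_t=\int R_t(f)\,d\mu(f)$ is a nonnegative supermartingale with $Z_0=1$. Let $F$ be the event in (6). Let $\tau$ be the first time in $\{1,\dots,l\}$ at which the chain is in $D_j$, with $\tau=l$ off $F$.

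When $Z_\tau>0$, the ratio $Z_{\tau+k}/Z_\tau$ is the likelihood ratio of a $k$-step mixture over $A_j$, started at $X_\tau$. Its mixing measure is proportional to $R_\tau\,d\mu$. Hence

$$\mathbb E_{0,x}\big[\sqrt{Z_{\tau+k}}\,\big|\,\mathcal G_\tau\big]\le(1-\gamma1_F)\sqrt{Z_\tau}.$$

Put $s=k+l$. Optional stopping and the Cauchy-Schwarz inequality give

$$\mathbb E_{0,x}\sqrt{Z_s}\le\mathbb E_{0,x}\sqrt{Z_{\tau+k}}\le\big(\mathbb E_{0,x}(1-\gamma1_F)^2\big)^{1/2}\le(1-\gamma/2)^{1/2}.$$

By Hölder's inequality,

$$\mathbb E_{0,x}Z_s^{\alpha'}\le(\mathbb E_{0,x}Z_s)^{2\alpha'-1}\big(\mathbb E_{0,x}\sqrt{Z_s}\big)^{2-2\alpha'}\le\varrho:=(1-\gamma/2)^{1-\alpha'}<1.\tag{7}$$

*Iteration.* The process $U_n=\sum_jL_{nA_j}^{\alpha'}$ is a nonnegative supermartingale with $U_0<\infty$. Let $\tau_1$ be the first visit to $C$, and let $\tau_{m+1}$ be the first visit at or after $\tau_m+s$. These times are finite by (R).

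Apply (7) at time $\tau_m$, with $\mu$ the posterior restricted to $A_j$, and sum over $j$. This gives $\mathbb E_0[U_{\tau_m+s}|\mathcal G_{\tau_m}]\le\varrho\,U_{\tau_m}$, and so $\mathbb E_0U_{\tau_m+s}\le\varrho^mU_0$. By the maximal inequality and the Borel-Cantelli lemma, a.s.

$$\sup_{n\ge\tau_m+s}U_n\le\varrho^{m/2}\qquad\text{for all large }m.$$

Let $m(n)$ be the number of indices $m$ with $\tau_m+s\le n$. Every visit to $C$ lies in one of the intervals $[\tau_m,\tau_m+s)$, so $\sum_{i<n}1_C(X_i)\le s(m(n)+1)$. By (3), $\liminf m(n)/N_n\ge\nu_0(C)/s$, which proves the lemma. $\square$

### 3.3 The denominator

Define

$$K(f,f_0)=\iint f_0(y|x)\log\frac{f_0(y|x)}{f(y|x)}\,d\nu(y)\,d\nu_0(x).$$

We say that $\Pi$ has the *Kullback-Leibler property* if, for every $\epsilon>0$, it gives positive mass to

$$\mathcal K_\epsilon=\{f:K(f,f_0)<\epsilon,\ \text{and }R_n(f)>0\text{ for all }n,\ \mathbb P_0\text{-a.s.}\}.$$

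The positivity clause is automatic if the densities are positive, or if the law of $X_0$ is absolutely continuous relative to $\nu_0$. Some such clause is needed for ergodic chains as well, because $K$ says nothing about $f(\cdot|x_0)$ at a fixed starting point of measure zero.

For ergodic chains the next lemma is standard [Ghosal and Tang, 2006]. When $\nu_0$ is infinite, $K(f,f_0)<\infty$ does not make the log-likelihood ratio integrable, so an extra step is needed.

**Lemma 3.5.** *If $\Pi$ has the Kullback-Leibler property, then for every $c>0$, a.s., $I_n\ge e^{-cN_n}$ for all large $n$.*

*Proof.* Fix $f\in\mathcal K_{c/2}$. Put $r_i=f(X_i|X_{i-1})/f_0(X_i|X_{i-1})$ and $u(x)=H^2(f(\cdot|x),f_0(\cdot|x))$. With $\psi(r)=2(\sqrt r-1)-\log r\ge0$, write

$$-\log r_i=\{\psi(r_i)+2u(X_{i-1})\}-2\xi_i,\qquad\xi_i=\sqrt{r_i}-1+u(X_{i-1}).$$

The term in braces is nonnegative. Its conditional mean is the Kullback-Leibler divergence at $X_{i-1}$. By (3), its partial sums divided by $N_n$ converge to $K(f,f_0)$.

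The $\xi_i$ are martingale differences with conditional variances at most $2u(X_{i-1})$. Since $\int2u\,d\nu_0\le K(f,f_0)$, these variances sum to $O(N_n)$ by (3). The martingale strong law gives $\sum_{i\le n}\xi_i=o(N_n)$ a.s.

Thus $e^{cN_n}R_n(f)\to\infty$ a.s. for each $f\in\mathcal K_{c/2}$. By Fubini's theorem and Fatou's lemma, $e^{cN_n}I_n\to\infty$ a.s. $\square$

### 3.4 Posterior consistency

The two bounds combine to give the main theorem.

**Theorem 3.1.** *Assume (R), and let $\Pi$ have the Kullback-Leibler property. For all $\epsilon,\beta\in(0,1)$ there is $\delta>0$, depending only on $\epsilon,\beta,f_0$ and $Q$, for which the following holds.*

*Let $A\subset\{f:h(f,f_0)>\epsilon\}$ be measurable. Suppose that $A$ is covered, up to a $\Pi$-null set, by measurable $\beta$-firm sets $A_1,A_2,\dots$ of $h$-diameter at most $\delta$, and that*

$$\sum_j\Pi(A_j)^\alpha<\infty\qquad\text{for some }\alpha\in(0,1).$$

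*Then there is $c>0$ such that, a.s., $\Pi^n(A)\le e^{-cN_n}$ for all large $n$.*

*Proof.* Take $\delta$ from Lemma 3.3. Replace each $A_j$ by $A_j\cap A$ and discard the empty sets. By Lemma 3.3, the remaining sets satisfy the hypotheses of Lemma 3.4. With the exponent $\alpha'$ of that lemma,

$$\Pi^n(A)\le\sum_j\Pi^n(A_j)^{\alpha'}=I_n^{-\alpha'}\sum_jL_{nA_j}^{\alpha'}.$$

Now apply Lemma 3.4, and Lemma 3.5 with a sufficiently small constant. $\square$

**Corollary 3.1.** *Assume (R), the Kullback-Leibler property and (S). Suppose that $\mathcal F$ is firm or, more generally, that the sets in (S) can be chosen $\beta$-firm with $\beta$ independent of $\delta$. Then for every $\epsilon>0$ there is $c>0$ such that, a.s.,*

$$\Pi^n\big(h(f,f_0)>\epsilon\big)\le e^{-cN_n}\qquad\text{for all large }n.$$

*In particular, the posterior is also consistent in $d$.*

**Remark 3.1 (Earlier theorems).** Sets of small $H_s$-diameter have small $h$-diameter and are firm by Corollary 2.1(b). Summability over $H_s$-covers of $\mathcal F$ of every size therefore gives consistency in $h$, and not only in $d$. If no $f$ depends on $x$, then $h=H=H_s$ and we recover Walker's i.i.d. theorem.

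Theorem 3.1 of Antoniano-Villalobos and Walker is also recovered with its constants. Let $A_j$ be an $H_s$-ball of radius $\delta<\epsilon/\sqrt2$ around $f_j$, where $d(f_j,f_0)>\epsilon$. Then $d_x(f,f_j)\le\sqrt2\delta$ on $A_j$. By convexity and the triangle inequality, $A_j$ is $(2,(\epsilon-\sqrt2\delta)^2)$-separated at every state. Lemmas 3.4 and 3.5 give their conclusion, now under (R) and for any exponent $\alpha<1$.

**Remark 3.2 (Several steps).** Fix a probability vector $w=(w_1,\dots,w_l)$, and put $f^w=\sum_iw_if^{(i)}$, where $f^{(i)}$ is the $i$-step density. Theorem 3.1 remains true if firmness is defined with $f^w$ and $f_0^w$ in place of $f$ and $f_0$; then $\delta$ also depends on $w$.

Only the proof of Lemma 3.3 changes. Define $T_\Lambda$ using $f_0^w$, and replace the indicator of $W'$ by $\sum_iw_i1_W(X_i,\dots,X_{i+k})$. This statistic lies in $[0,1]$, and its mean under $\mathbb P_{f,x}$ is $\int f^w(y|x)\mathbb P_{f,y}(W)\,d\nu(y)$. Also, $f^w(\cdot|x)$ is the density of the chain at an independent random time, so the first case of the proof is unchanged. The same computation then gives separation in $k+l$ steps.

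By parts (c) and (a) of Lemma 2.1, *either one* of the inequalities in (1) makes a model containing $f_0$ firm in this sense.

**Remark 3.3 (Sieves).** The usual sieve conditions imply (S). Suppose that, for each $\delta$, there are $c_1,c_2>0$ and sets $\mathcal F_n$ such that, for large $n$, $\Pi(\mathcal F_n^c)\le e^{-c_1n}$ and $\mathcal F_n$ is covered by $e^{c_2n}$ measurable sets of $h$-diameter at most $\delta$. Make these sets disjoint and intersect them with $\mathcal F_n\setminus\bigcup_{i<n}\mathcal F_i$. By Hölder's inequality, level $n$ contributes at most $e^{(1-\alpha)c_2n-\alpha c_1(n-1)}$ to the sum in (S). This is summable when $\alpha>c_2/(c_1+c_2)$.

### 3.5 Necessity of firmness

For a family $\mathcal P$ of densities, let $\mathcal F(\mathcal P)$ be the class of all transition densities with $f(\cdot|x)\in\mathcal P$ for every $x$. We show that Example 2.1 can be reproduced in any such model that is not firm, for any recurrent $f_0$ in it.

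**Lemma 3.6.** *Let $r$ be a density that vanishes a.e. on $\{q=0\}$, and suppose that $J(r,\mathcal P)=1$. For all $s,\theta>0$ there are finitely many densities $p_a\in\mathcal P$, probability weights $w_a$ and sets $B_a\subset\{q>0\}$ such that*

$$Q(B_a)\le s,\qquad\rho(p_a,r)\le\theta,\qquad\Big\|\sum_aw_ap_a1_{B_a}-r\Big\|_1\le\theta.$$

*Proof.* For small $\zeta>0$, take a finite mixture $\bar p$ with $H^2(\bar p,r)+\sum_aw_a\rho(p_a,r)\le\zeta^2$. The components with $\rho(p_a,r)>\zeta$ have total weight at most $\zeta$. After removing them and renormalizing, we have $\rho(p_a,r)\le\zeta$ for all $a$, and $\|\bar p-r\|_1\le5\zeta$ by (2).

Put $\kappa=\theta/2$ and $B=\{q>0,\ r\ge\kappa q\}$, so that $\int_{B^c}r\le\kappa$. Let $B_a=B\cap\{p_a>r\}$. By (2),

$$\int_{\{p_a>r\}}r\,d\nu+\int_{\{p_a\le r\}}p_a\,d\nu\le\zeta.$$

Hence $Q(B_a)\le\zeta/\kappa$, and

$$\sum_aw_a\int_{B_a^c}p_a\,d\nu\le\int_{B^c}\bar p\,d\nu+\zeta\le\kappa+6\zeta.$$

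The norm in the statement is therefore at most $\kappa+11\zeta$. It remains to take $\zeta$ small. $\square$

**Proposition 3.1.** *Let $f_0\in\mathcal F(\mathcal P)$ satisfy (R), and suppose that $J(f_0(\cdot|x),\mathcal P)=1$ for $\nu_0$-almost every $x$. For every $\eta>0$ there is a prior $\Pi_1$ on $\mathcal F(\mathcal P)$ such that:*

*(a) $\Pi_1$ is carried by an $h$-totally bounded set on which $h^2(f,f_0)\ge1-\eta$;*

*(b) the law of the entire sequence $\{X_n\}$ under the $\Pi_1$-mixture is within $\eta$ of $\mathbb P_0$ in total variation.*

*Proof.* Remove a $Q$-null set from $\mathcal X_0$ so that the gap equals one throughout $\mathcal X_0$, and so that the law of $X_0$ restricted to $\mathcal X_0$ is absolutely continuous relative to $Q$. The set remains absorbing. The law $\lambda$ of the chain at its first entrance to $\mathcal X_0$ then satisfies $\lambda\ll Q$. All the densities constructed below equal $f_0$ at states outside $\mathcal X_0$, so it suffices to prove (b) for the initial distribution $\lambda$.

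Let $\theta>0$ be small and put $\theta_t=2^{-t}\theta$.

*Construction.* We build independent random objects in generations $t=0,1,\dots$. Alongside them we build a process $Y_t$ in $\mathcal X_0$, which may be killed. Start with $S_0=\mathcal X_0$ and $Y_0\sim\lambda$. Suppose that $Y_0,\dots,Y_t$ have been defined, with sub-probability laws that are absolutely continuous relative to $Q$. Generation $t$ is obtained as follows.

1. By separability of $L^1(\nu)$, choose disjoint sets $E_{t,1},\dots,E_{t,m_t}\subset\mathcal X_0$ and densities $r_{t,l}=f_0(\cdot|x_{t,l})$, with $x_{t,l}\in E_{t,l}$, such that $\|f_0(\cdot|x)-r_{t,l}\|_1\le\theta_t$ on $E_{t,l}$. Take enough sets that their union $E_t$ satisfies $Q(E_t^c)\le\theta_t$ and $\mathbb P_{0,\lambda}(X_t\notin E_t)\le\theta_t$.

2. Choose $s_{t+1}\in(0,\theta_{t+1}]$ so that $Q(B)\le s_{t+1}$ implies $\sum_{i\le t}\Pr(Y_i\in B)\le\theta_{t+1}$.

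3. Apply Lemma 3.6 to each $r_{t,l}$, with parameters $s_{t+1}/m_t$ and $\theta_t$. The resulting sets may be taken inside $\mathcal X_0$, since this changes them by $\nu$-null sets. Draw one of the pairs $(p_a,B_a)$ according to the weights $w_a$, independently of everything else, and call it $(p_{t,l},B_{t,l})$. Put $S_{t+1}=\bigcup_lB_{t,l}$, so that $Q(S_{t+1})\le s_{t+1}$.

4. If $Y_t\in E_{t,l}$, draw $Y_{t+1}$ from $p_{t,l}$, and kill the process unless $Y_{t+1}\in B_{t,l}$. If $Y_t\notin E_t$, kill the process.

For $x\in\mathcal X_0$, put $t(x)=\sup\{t:x\in S_t\}$. Define $f(\cdot|x)=p_{t,l}$ if $t(x)=t<\infty$ and $x\in E_{t,l}$. In all other cases define $f(\cdot|x)=f_0(\cdot|x)$. This is jointly measurable in the draws and $(x,y)$. Let $\Pi_1$ be the law of $f$.

*Proof of (a).* Generations $0,\dots,T$ have finitely many outcomes. Two realizations that agree in these generations give the same conditional densities outside $\bigcup_{t>T}(S_t\cup S_t')$. This set has $Q$-measure at most $2\sum_{t>T}\theta_t$, which proves total boundedness.

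The set $E_0\setminus\bigcup_{t\ge1}S_t$ has $Q$-measure at least $1-2\theta$. For $x$ in this set and in $E_{0,l}$,

$$\rho\big(f(\cdot|x),f_0(\cdot|x)\big)\le\rho(p_{0,l},r_{0,l})+\|f_0(\cdot|x)-r_{0,l}\|_1^{1/2}\le\theta+\sqrt\theta.$$

Hence $h^2(f,f_0)\ge(1-2\theta)(1-\theta-\sqrt\theta)$.

*Proof of (b).* Generation $t$ is independent of $Y_0,\dots,Y_t$. Averaged over the draws, $Y$ is therefore an inhomogeneous Markov chain. At time $t$, its transition sub-density from $x\in E_{t,l}$ is $\sum_aw_ap_a1_{B_a}$, which is within $2\theta_t$ of $f_0(\cdot|x)$ in $L^1$. Coupling $Y$ with the true chain step by step gives, for every $n$ and every measurable $\Gamma\subset\mathcal X^{n+1}$,

$$\Pr\big((Y_0,\dots,Y_n)\in\Gamma\big)\ge\mathbb P_{0,\lambda}(\Gamma)-\sum_{t\ge0}3\theta_t=\mathbb P_{0,\lambda}(\Gamma)-6\theta.\tag{8}$$

Let $F$ be the event that $Y_i\in S_t$ for some $i<t$. The set $S_t$ depends only on generation $t-1$, and so is independent of $Y_0,\dots,Y_{t-1}$. By step 2, $\Pr(F)\le\sum_{t\ge1}\theta_t=\theta$.

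Off $F$, as long as the process survives, we have $t(Y_i)=i$. Each step is then taken from the density $f(\cdot|Y_i)$. So, conditionally on all the draws, the probability of $\{(Y_0,\dots,Y_n)\in\Gamma\}\setminus F$ is at most $\mathbb P_{f,\lambda}(\Gamma)$. Averaging and using (8),

$$\int\mathbb P_{f,\lambda}(\Gamma)\,d\Pi_1(f)\ge\mathbb P_{0,\lambda}(\Gamma)-7\theta.$$

This holds for all cylinder sets, so the total variation distance is at most $7\theta$. Both assertions follow on taking $\theta$ small. $\square$

**Theorem 3.2.** *Let $f_0\in\mathcal F(\mathcal P)$ satisfy (R). The following are equivalent.*

*(i) $J(f_0(\cdot|x),\mathcal P)<1$ on a set of states of positive $\nu_0$-measure.*

*(ii) For every prior on $\mathcal F(\mathcal P)$ with the Kullback-Leibler property and (S), and every $\epsilon>0$, $\Pi^n(h(f,f_0)>\epsilon)\to0$ a.s.*

*(iii) For every prior on $\mathcal F(\mathcal P)$ that has an atom at $f_0$ and is carried by an $h$-totally bounded set, and every $\epsilon>0$, $\Pi^n(h(f,f_0)>\epsilon)\to0$ in probability.*

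*If (i) fails, then for every $\eta\in(0,1/2)$ there is a prior of the kind described in (iii) such that*

$$\mathbb P_0\Big[\Pi^n\big(h^2(f,f_0)\ge1-\eta\big)\ge\tfrac13\ \text{ for all }n\Big]\ge1-2\eta.$$

*Proof.* The function $J(\cdot,\mathcal P)$ is Lipschitz for $H$, so $x\mapsto J(f_0(\cdot|x),\mathcal P)$ is measurable. Thus (i) makes $\mathcal F(\mathcal P)$ firm, and Corollary 3.1 gives (ii). The priors in (iii) have the Kullback-Leibler property and satisfy (S) with finite covers, so (ii) implies (iii).

Suppose that (i) fails. Take $\Pi_1$ from Proposition 3.1, and put $\Pi=\frac12\delta_{f_0}+\frac12\Pi_1$. Let $\bar{\mathbb P}$ be the $\Pi_1$-mixture law, and let $\sigma$ be the first $n$ with $\int p_f^n\,d\Pi_1<p_0^n/2$. Summing over the values of $\sigma$ gives

$$\mathbb P_0(\sigma<\infty)-\eta\le\bar{\mathbb P}(\sigma<\infty)\le\tfrac12\mathbb P_0(\sigma<\infty).$$

Hence $\mathbb P_0(\sigma<\infty)\le2\eta$. On $\{\sigma=\infty\}$, the posterior odds of the component $\Pi_1$ are at least $1/2$ for every $n$. This proves the last assertion, and shows that (iii) fails. $\square$

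## 4 Illustrations

### 4.1 Heteroscedastic normal autoregression

Consider the transition densities

$$f(\cdot|x)=N\big(m(x),\,s^2(x)\big),\qquad s^2(x)=s_*^2+e^{v(x)},$$

where $s_*>0$ is fixed and $m,v$ are measurable. Let the true pair $(m_0,v_0)$ satisfy (R), with $v_0$ bounded above. For constant $v_0$, this includes the stationary autoregression $m_0(x)=\theta x$ with $|\theta|<1$, and the null recurrent random walk $m_0(x)=x$.

Suppose that, under the prior, $(m-m_0,v-v_0)$ is a jointly measurable process defining a Gaussian element of $L^2(\nu_0)^2$ whose support contains zero. *Then the posterior is a.s. consistent in $h$*, with no condition on the sample paths. We check the three hypotheses of Corollary 3.1.

The densities are uniformly bounded, so the model is firm by Corollary 2.1(c).

With $t=\log(s^2/s_0^2)$, the Kullback-Leibler divergence at $x$ is

$$\tfrac12(t+e^{-t}-1)+\frac{(m-m_0)^2}{2s^2}.$$

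Here $|t|\le|v-v_0|$, and $t$ is bounded below. The divergence is thus at most a constant times $(m-m_0)^2+(v-v_0)^2$, which gives the Kullback-Leibler property.

The squared Hellinger distance at $x$ between two members of the model is at most a constant times $(m-m')^2+(v-v')^2$. Choosing $Q$ with $dQ/d\nu_0$ bounded, we see that $h$ is dominated by the norm of $L^2(\nu_0)^2$. Now use Theorem 2.1 of van der Vaart and van Zanten [2008] with a constant sequence $\varepsilon_n=\delta$. It shows that, for large $n$, a Gaussian element of a separable Banach space lies with probability at least $1-e^{-2n\delta^2}$ in a measurable set covered by $e^{12n\delta^2}$ balls of radius $3\delta$. Remark 3.3 gives (S).

Such priors can lie outside the scope of $H_s$-covers. Let $v$ have bounded paths, and let the centred part of $m$ on $[0,1]$ be

$$\sum_jc_j\sum_k\xi_{jk}\chi_{jk}.$$

Here the $\chi_{jk}$ are the Haar functions of level $j$, scaled to take the values $\pm1$ on their supports, and the $\xi_{jk}$ are independent standard normal variables. Take $\sum_jc_j^2<\infty$ and $\sup_jjc_j^2=\infty$. Since $\max_k|\xi_{jk}|$ is of order $\sqrt j$, the difference of two independent draws of $m$ is a.s. essentially unbounded. Two independent draws of $f$ are then at $H_s$-distance one. So no set of $H_s$-diameter below one has positive prior mass.

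The floor $s_*>0$ matters. Let $\mathcal P$ be the family of all normal densities. A density $N(\mu_0,\sigma_0^2)$ is an exact location mixture of densities $N(\mu,\sigma^2)$ for any $\sigma<\sigma_0$. Each component has affinity at most $\sqrt{2\sigma/\sigma_0}$ with it. Hence the Jensen gap equals one, and Theorem 3.2 produces an inconsistent prior with the Kullback-Leibler property and (S) at every recurrent $f_0$ in this model.

### 4.2 Nonparametric mixture models

Let

$$f(y|x)=\int k(y|x,\vartheta)\,dG_x(\vartheta),$$

with an arbitrary prior on the family of mixing measures $\{G_x\}$. Suppose that $k(y|x,\vartheta)\le M$ for all $\vartheta$ and all $(x,y)$ in one set $\Gamma$ of positive measure, in the sense of Corollary 2.1. The same bound then holds for $f$, so the model is firm. Under (R), the Kullback-Leibler property and (S) give consistency in $h$. The kernel needs no lower bound, and $G_x$ need not be continuous in $x$.

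### 4.3 The unrestricted model

Let $\mathcal P$ be the family of all densities, and assume that singletons are measurable. If $\nu_0$ has an atom $y$, then every transition density satisfies $f(y|x)\le1/\nu(\{y\})$. By invariance, the set $\Gamma=\mathcal X\times\{y\}$ has positive measure, so the model is firm.

If $\nu_0$ has no atom, then for almost every $x$ the law with density $r=f_0(\cdot|x)$ has none either. Split the space into $N$ sets $B_a$ of equal $r$-probability. Then $r$ is the average of the densities $Nr1_{B_a}$, each of which has affinity $N^{-1/2}$ with $r$. The gap therefore equals one.

By Theorem 3.2, at a recurrent $f_0$, *the Kullback-Leibler property and (S) imply consistency for all priors on transition densities if and only if $\nu_0$ has an atom.* The positive case includes recurrent chains on countable spaces, and recurrent storage models $X_{n+1}=\max(0,X_n+\xi_n)$ that have a transition density and return to zero.

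## 5 Discussion

Under recurrence and Kullback-Leibler support, two requirements together give consistency of the transition density. One is Walker's summability condition, in the same integrated distance as the conclusion. The other is firmness, which has to be checked only on one set of states of positive measure. Covers in the supremum distance, and two-sided bounds on the kernels, are particular ways of ensuring the second requirement.

The results have limits. Necessity of firmness is proved for the models $\mathcal F(\mathcal P)$, and the alternatives used in that proof are not required to be recurrent. A model that ties together the conditional densities at different states may give consistency without being firm.

For null recurrent chains, the Kullback-Leibler property refers to an infinite measure and is correspondingly demanding. For example, it fails for a continuous prior on the coefficient of a linear autoregression with a unit root. Theorem 3.1 uses the property only through the conclusion of Lemma 3.5, which may be verified directly in its place. Transient chains are not covered.

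Finally, the block length and the radius $\delta$ come from a compactness argument in Lemma 3.1. Contraction rates would require quantitative information on recurrence, which (R) does not provide.
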